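# LOBE: Localized Orthogonalized Bandit Estimation for Nonparametric Effects under Adversarial Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

In a semiparametric contextual bandit, the reward is the effect of the chosen arm plus an arbitrary confounding baseline. We prove that the baseline does not change the minimax regret exponent when the effect is nonparametric. For $\beta$-Hölder effects on $[0,1]^D$, with any $\beta>0$, our algorithm has regret $T^{(\beta+D)/(2\beta+D)+o(1)}$ against an adversary that adaptively chooses the baseline and any number of arms. The same bound holds under logistic preference feedback. When each of $N$ arms has its own parameter of fixed dimension, the regret is $\tilde O(N^{1/2+\epsilon}\sqrt T)$ for every $\epsilon>0$, whereas BOSE and GBOSE guarantee $\tilde O(N\sqrt T)$. The main tool is an estimator of pairwise differences on adaptively chosen comparison graphs. It avoids the square-root-of-dimension losses that general linear bounds incur from adaptivity and from misspecification.

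## 1 Introduction

A news service or a mobile health application chooses repeatedly among options that change from one user to the next. Much of the response it observes is unrelated to its choice, because users differ and their engagement drifts. Semiparametric contextual bandits model this by adding an arbitrary, action-independent confounder to the reward. For effects linear in $d$ features, BOSE (Krishnamurthy et al., 2018) has regret $\tilde O(d\sqrt T)$ against an adaptive adversary. GBOSE (Chowdhury et al., 2023) obtains the same bound by filtering the arms and tossing a fair coin between two survivors.

This literature is motivated by distrust of linear models, but its guarantees need the effect to be linear in a few features. Without a confounder, there is a standard way to drop that requirement. One splits the context space into $K$ cells and fits a small model in each cell separately. The regret is about $\sqrt{KT}+\omega T$, where $\omega$ is the approximation error.

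A confounder breaks this method. Only differences between simultaneously offered arms are identifiable, and the adversary decides which cells are offered together. All cells become coupled in one regression. The usual analysis then loses a factor $\sqrt K$ on the noise and another on the approximation error, giving $K\sqrt T+\sqrt K\omega T$. For Lipschitz effects in two dimensions this bound is already trivial.

We show that both losses can be reduced to subpolynomial factors. Our algorithm, LOBE, keeps the filter and the fair coin of GBOSE and replaces the estimator. For cells of fixed dimension its regret is
$$(KT)^{o(1)}\big(\sqrt{KT}+\omega T\big),$$
whatever the number of arms (Theorem 8). This determines the minimax exponent for every Hölder class (Corollary 9) and the exponent of $N$ for arm-specific linear effects (Corollary 10).

The estimator writes the value of an arm as an average over the arms it was compared with, and iterates. The iteration follows a random walk on the comparison graph. Comparisons that would keep the walk inside a small set are passed to smaller subproblems. The remaining comparisons spread the walk out, and we show that this leaves only a low-dimensional unknown.

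## 2 Preliminaries

At time $t=1,\dots,T$ the learner sees contexts $b_{t,1},\dots,b_{t,N_t}$ in a set $\mathcal X$, chooses an arm $a_t$, and observes
$$r_t=f(b_{t,a_t})+v(t)+\varepsilon_t .$$
The effect $f:\mathcal X\to[-1,1]$ is fixed and unknown, and the confounder $v(t)$ is never observed. The number $N_t$ is finite but unrestricted. We write
$$\text{regret}(t)=\max_i f(b_{t,i})-f(b_{t,a_t}),\qquad R(T)=\sum_{t=1}^T\text{regret}(t).$$
The *gap* of an offered arm is the regret of playing it.

**Assumption 1:** The contexts and $v(t)\in[-1,1]$ are chosen before $a_t$, by an adversary that knows $f$, the algorithm and the whole past. The noise satisfies $|\varepsilon_t|\le1$ and has mean zero given the past, the contexts, $v(t)$ and $a_t$.

**Assumption 2:** The learner knows $\omega\ge0$, a cell map $u:\mathcal X\to[K]$, and a feature map $z:\mathcal X\to\mathbb R^p$ with $\|z(b)\|\le1$. There are unknown $\theta_1,\dots,\theta_K$ of norm at most 1 such that
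$$|f(b)-\langle\theta_{u(b)},z(b)\rangle|\le\omega\quad\text{for all }b\in\mathcal X.$$

Throughout, $K,T\ge2$, unmarked norms are Euclidean, and $\|x\|_A^2=x^\top Ax$.

## 3 Related Works

Greenewald et al. (2017) and Kim and Paik (2019) adapted Thompson sampling to confounded linear effects. Krishnamurthy et al. (2018) proved the $\tilde O(d\sqrt T)$ bound and asked whether $\tilde O(\sqrt{dT\log N})$ is possible. Kim et al. (2025) achieved this for a fixed set of arms. For adaptively chosen contexts, Jin (2026) showed that even the unconfounded problem has minimax regret $\tilde\Theta(N^{1/4}\sqrt{dT})$ when $N\le d$ and $T\ge d^2$. Arm-specific parameters of fixed dimension have $d\asymp N$, where this rate is $N^{3/4}\sqrt T$. Corollary 10 therefore cannot follow from a general linear bound.

The closest work is Kirschner and Krause (2021). They allow a confounded effect in a reproducing kernel Hilbert space and prove regret $\tilde O(\gamma_T\sqrt T)$, where $\gamma_T$ is the information gain. For the Matérn-$\nu$ kernel this is sublinear only if $\nu>D/2$. We use their reduction from one confounded reward to one noisy difference. Kayal et al. (2025) obtain $\tilde O(\sqrt{\gamma_TT})$ from preferences, and Zhang et al. (2026) obtain the Matérn rate for adversarial losses. Both consider a fixed action set, on which the learner designs its own experiments.

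Cell-by-cell methods without confounding appear in Slivkins (2014) and Liu et al. (2021). The regression reduction of Foster and Rakhlin (2020) allows adaptive contexts but pays $\sqrt N$. Lattimore et al. (2020) study the $\sqrt d$ amplification of misspecification for general features. Saha and Gaillard (2021) study duels with adversarial availability and no utility function, where the cost can be quadratic in the number of arms.

We borrow several ideas. Predictors that may abstain come from Li et al. (2008), and filtering in stages comes from Auer (2002). The overlapping subproblems are in the spirit of sparse covers (Awerbuch and Peleg, 1990). The alternative between a spreading walk and a small non-expanding set appears, offline, in Arora et al. (2010). To our knowledge, the online construction below and its low-rank lemma are new.

## 4 Proposed Method

Fix an integer $k\ge1$ and $\delta\in(0,1)$, and put
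$$P=\lceil1000\,k^4p\ln(eKT/\delta)\rceil,\qquad\Lambda=K^{3/k}P^{14k^4}.$$
This section describes the algorithm and proves that its regret is $O(\Lambda(\sqrt{KT}+\omega T))$.

### 4.1 Algorithm

A *probe* is a pair $x=(u,z)$ with $u\in[K]$ and $\|z\|\le1$. Its value is $\theta[x]=\langle\theta_u,z\rangle$. A *query* is a pair of probes $(x,x')$, possibly in the same cell.

Given a query, a *predictor* either answers with an estimate of $\theta[x]-\theta[x']$ or defers. Asking does not change its state. A query that has just been deferred may be *fed*, in which case the predictor receives
$$y=\theta[x]-\theta[x']+\zeta+\eta. \tag{1}$$
Here $\zeta$ is a bias, and $|\eta|\le6$ has mean zero given the past and the query. Queries are chosen adaptively, and at most $T$ are fed.

> **Algorithm 1: LOBE**
>
> Set $\Delta_s=2^{-s}$, $\Delta_*=\max\{2\Lambda\omega,1/T\}$ and $S=\max\{0,\lfloor\log_2(1/\Delta_*)\rfloor\}$. For each $s\in[S]$, keep a predictor of accuracy $\Delta_s$.
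>
> At time $t$, let $x_i=(u(b_{t,i}),z(b_{t,i}))$ and $\mathcal A_1=[N_t]$. For $s=1,\dots,S$:
> 1. Let $o=\min\mathcal A_s$. Ask predictor $s$ the query $(x_i,x_o)$ for every other $i\in\mathcal A_s$.
> 2. If it defers for some $i$, draw a fair sign $\chi$. Play $i$ if $\chi=1$ and $o$ otherwise. Feed that query with $y=2\chi r_t$, and end the round.
> 3. Otherwise call the answers $\hat d_i$, with $\hat d_o=0$. Set $\mathcal A_{s+1}=\{i\in\mathcal A_s:\hat d_i\ge\max_j\hat d_j-4\Delta_s\}$.
>
> If all stages finish, play any arm in $\mathcal A_{S+1}$.

We now construct the predictor of accuracy $\Delta\in(0,1]$. Its parameters are
$$\ell=k^2,\quad Q=K^{1/\ell},\quad J=\lceil\log_2T\rceil,\quad L=(J+\ell)(\ell+1),$$
$$\tau=Q^{-2}P^{-\ell-2},\quad\lambda=P^{\ell+1}/K,\quad H=K^{2/k}P^{\ell+8},$$
$$\Gamma=15\sqrt H\,P^{\ell(\ell+1)},\quad n=\lceil\Gamma^2/\Delta^2\rceil,\quad m=nP.$$
They satisfy $m\ge3Q$ and
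$$P\ge\max\{1000,\ L,\ 24\ell,\ 8\ln K,\ 1+p\log_2(1+T)\}.$$
If $n>T$, the predictor always defers. From now on assume $n\le T$.

**The tree.** The predictor is a complete $K$-ary tree of depth $k$, and queries enter at the root. Every node is a predictor with its own data, and its children are indexed by the cells $c\in[K]$. The *members* of a node are the cells occurring in queries fed to it. A node of depth $q$ has *capacity* $K_q=PK^{1-q/k}$.

**Bags.** A non-leaf node has levels $1,\dots,L$, divided into $J+\ell$ consecutive *phases* of $\ell+1$ levels. Each level has a *position* $i\in\{0,\dots,\ell\}$ in its phase. The first $J$ phases are *early* and the other $\ell$ are *late*.

For each cell $u$ and level $h$, the node keeps a list $\mathcal B_{u,h}$ of fed queries, called a bag. An entry $s$ has an own probe $(u,z_s)$, a partner probe $x'_s$, and an observation $y_s$. We choose signs so that
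$$y_s=\langle\theta_u,z_s\rangle-\theta[x'_s]+\zeta_s+\eta_s.$$
The current *snapshot* $\sigma$ of the bag is its longest prefix whose length is a multiple of $n$. Snapshots of different bags are regarded as distinct. Put $V_\sigma=I+\sum_{s\in\sigma}z_sz_s^\top$. A probe $(u,z)$ is *ready at level $h$* if $\|z\|^2_{V_\sigma^{-1}}\le1/n$.

**Expansions.** Let $\mathcal H$ be the orthogonal sum of one copy of $\mathbb R^p$ for each cell and one for each possible snapshot, indexed by its bag and length. Write $[z]_u$ or $[z]_\sigma$ for $z$ placed in the corresponding block.

An *expansion* of a probe is a pair $(\hat y,g)\in\mathbb R\times\mathcal H$. The number $\hat y$ is the known part of its value, and $g$ describes the part that is still unknown. At level 0, the expansion of $x=(u,z)$ is $(0,[z]_u)$.

Each entry $s$ of a level-$h$ bag stores the level-$(h-1)$ expansion $(\hat y_s,g_s)$ that its partner had when the entry was made. If $x=(u,z)$ is ready at level $h$, with snapshot $\sigma$, put $\alpha_s=z^\top V_\sigma^{-1}z_s$ and
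$$\hat y_h(x)=\sum_{s\in\sigma}\alpha_s(y_s+\hat y_s),\qquad g_h(x)=\sum_{s\in\sigma}\alpha_sg_s+\mathbf 1\{h\text{ early}\}\,[V_\sigma^{-1/2}z]_\sigma. \tag{2}$$

**Footprints and prices.** Each bag has a *footprint* $\nu_{u,h}\in\mathbb R_+^K$, which tracks the walk within the current phase. At position 0 it is always the $u$-th standard basis vector. At other positions it starts at zero, and appending an entry with partner in cell $u'$ adds the current value of $\nu_{u',h-1}/m$. Put $\bar\nu_u(c)=\max_h\nu_{u,h}(c)$.

If child $c$ of a depth-$q$ node has $j_c$ members, its *price* is
$$\pi(c)=K^{-1+2j_c/K_{q+1}}.$$
Footprints and prices never decrease.

**The pool.** Every node also keeps a *pool* of pairs $(g_s,\tilde y_s)$, with $W=\lambda I+\sum_{\rm pool}g_sg_s^\top$.

> **Algorithm 2: a node receives $(x,x')$, with cells $u,u'$**
>
> Use the first rule that applies. A leaf uses only Rule 3, with level 0 in place of level $L$.
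>
> 1. Let $w(c)=\min\{\bar\nu_u(c),\bar\nu_{u'}(c)\}$ and $\mathcal O=\{c:w(c)\ge\pi(c)\}$. This rule applies if $\sum_{c\in\mathcal O}w(c)\ge\tau$. Ask every child in $\mathcal O$, and return an answer if one is given. Otherwise defer and, if fed, feed every child in $\mathcal O$.
> 2. This rule applies if one of the probes is not ready at some level. Take the least such level $h$ and a probe that is not ready there. Defer and, if fed, append the query to that probe's level-$h$ bag, with the other probe as partner.
> 3. Let $g=g_L(x)-g_L(x')$ and $\hat y=\hat y_L(x)-\hat y_L(x')$. If $\|g\|^2_{W^{-1}}\le1/n$, answer $\hat y+g^\top W^{-1}\sum_{\rm pool}g_s\tilde y_s$. Otherwise defer and, if fed, add $(g,y-\hat y)$ to the pool.

In Rule 2, the minimality of $h$ ensures that the partner has a level-$(h-1)$ expansion. For fixed $k$, a round takes time linear in $N_t$ and polynomial in $K$, $p$, $T$ and $\ln(1/\delta)$.

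### 4.2 Proof

Lemmas 1–4 and Corollary 5 are deterministic and hold for every sequence of queries.

**Lemma 1.** A bag has at most $P$ snapshots and at most $m$ entries. Every footprint has $\ell_1$ norm at most 1. The weights in (2) satisfy $\|\alpha\|^2\le1/n$ and $\|\alpha\|_1\le\sqrt P$.

*Proof.* The $n$ entries between consecutive snapshots $\sigma,\sigma'$ were not ready. Hence
$$\frac{\det V_{\sigma'}}{\det V_\sigma}\ge1+\sum_{s\in\sigma'\setminus\sigma}\|z_s\|^2_{V_\sigma^{-1}}>2.$$
Since $\det V_\sigma\le(1+T)^p$, at most $P-1$ such batches are completed. This proves the first sentence, and the second follows by induction on the position. Finally,
$$\|\alpha\|^2=z^\top V_\sigma^{-1}(V_\sigma-I)V_\sigma^{-1}z\le1/n,$$
and $\|\alpha\|_1\le\sqrt{m/n}=\sqrt P$. ∎

**Lemma 2.** A node of depth $q$ has at most $K_q$ members. At every non-leaf node, $\|\pi\|_1\le P^2K^{1/k}$.

*Proof.* The root has at most $K\le K_0$ members. Child $c$ is fed only when $\pi(c)\le w(c)\le1$, which requires $j_c\le K_{q+1}/2$. A feed adds at most two members, so $j_c\le K_{q+1}$ always.

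Suppose a feed gives child $c$ exactly $a\in\{1,2\}$ new members. Since $e^y-1\le2y$ on $[0,1]$, its price rises by at most $4a\,\pi(c)\ln K/K_{q+1}$. Each new member $u$ is also a member of the parent, and has $\bar\nu_u(c)\ge\pi(c)$ at that moment. A cell joins a given child only once, and initially $\|\pi\|_1=1$. Using the final footprints,
$$\|\pi\|_1\le1+\frac{4\ln K}{K_{q+1}}\sum_{\text{members }u}\|\bar\nu_u\|_1\le1+4LK^{1/k}\ln K\le P^2K^{1/k}.\qquad∎$$

In the next two lemmas we fix a non-leaf node, and $\pi$ denotes its final prices. The first shows that, at the end of a phase, this single vector nearly dominates every footprint.

**Lemma 3.** If $h$ has position $\ell$, then at all times
$$\|(\nu_{u,h}-6\pi)_+\|_1\le3\ell Q\tau.$$

*Proof.* Put $\psi_i(c)=Q^{-i}+\pi(c)$, so that $\psi_{i-1}\le Q\psi_i$. We show by induction that footprints at position $i$ satisfy
$$\|(\nu_{u,h}-3\psi_i)_+\|_1\le3iQ\tau. \tag{3}$$
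This suffices, because $Q^{-\ell}=1/K\le\pi(c)$. The case $i=0$ is immediate.

Let $i\ge1$. For an entry $s$ of $\mathcal B_{u,h}$, let $\nu_s$ be the partner footprint used in the update, and let $\nu^{(s)}$ be $\nu_{u,h}$ just before that update. Then $\nu_{u,h}=m^{-1}\sum_s\nu_s$. Truncate coordinatewise to $\tilde\nu_s=\min\{\nu_s,3\psi_{i-1}\}$. By induction, this removes mass at most $3(i-1)Q\tau$ from $\nu_{u,h}$.

Fix $c$ and divide the terms of $m^{-1}\sum_s\tilde\nu_s(c)$ into three groups.

1. Entries with $\nu^{(s)}(c)<\psi_i(c)$ form an initial segment. Those before the last contribute less than $\psi_i(c)$ in total. The last contributes at most $3Q\psi_i(c)/m\le\psi_i(c)$.
2. Other entries with $\nu_s(c)<\pi(c)$ contribute at most $\pi(c)\le\psi_i(c)$ in total.
3. For each remaining entry, the overlap computed in Rule 1 satisfied
$$w_s(c)\ge\min\{\psi_i(c),\nu_s(c)\}\ge\pi(c).$$
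Prices only rise, so $c$ belonged to $\mathcal O$ at that time. Moreover, $\tilde\nu_s(c)\le\min\{\nu_s(c),3Q\psi_i(c)\}\le3Qw_s(c)$.

The first two groups contribute at most $3\psi_i(c)$. Rule 1 did not apply to any entry of the bag, so $\sum_{c\in\mathcal O}w_s(c)<\tau$ for each $s$. The third group therefore contributes at most $3Q\tau$ after summing over all $c$. This proves (3). ∎

Domination lets us find one subspace that approximates all expansions at once. The subspace may depend on the entire run, since the algorithm never uses it.

**Lemma 4.** There is a subspace $G\subseteq\mathcal H$ of dimension at most $K^{2/k}P^{\ell+5}$ such that every level-$L$ expansion, at any time, satisfies
$$\operatorname{dist}(g_L(x),G)\le\frac{5P^{\ell/2}}{\sqrt{nK}}.$$

*Proof.* Let $r=\lceil48K^{2/k}P^{\ell+3}\rceil$. We construct subspaces $G_j$, of dimension at most $jr$, such that every expansion at level $j(\ell+1)$ is within $\rho_j$ of $G_j$. Here $G_0=\{0\}$, $\rho_0=1$, and
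$$\rho_j=\frac{\rho_{j-1}}{2\sqrt Q}+\mathbf 1\{j\le J\}\frac{2P^{\ell/2}}{\sqrt n}. \tag{4}$$

Let $h_0$ be the first level of phase $j$. Write each expansion in this phase as $g=g^\circ+g^\bullet$. The part $g^\circ$ is obtained from the vectors stored in the level-$h_0$ bags by running (2) without its last term. The part $g^\bullet$ collects the last terms added during this phase, and it vanishes in a late phase. Each such term has norm at most $n^{-1/2}$, so Lemma 1 gives
$$\|g^\bullet\|\le n^{-1/2}\sum_{i=0}^\ell P^{i/2}\le2P^{\ell/2}n^{-1/2}.$$

Let $\Pi$ be the projection onto $G_{j-1}^\perp$. Using the final bags, define
$$M_c=\frac1m\sum_{s\in\mathcal B_{c,h_0}}(\Pi g_s)(\Pi g_s)^\top,\qquad M=\sum_c\pi(c)M_c.$$
Then $\operatorname{tr}M_c\le\rho_{j-1}^2$. Obtain $G_j$ by adding the top $r$ eigenvectors of $M$ to $G_{j-1}$, or all of them if there are fewer. Every unit vector $\phi\perp G_j$ satisfies
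$$\phi^\top M\phi\le\|\pi\|_1\rho_{j-1}^2/r.$$

We claim that if $h$ has position $i$ in this phase and $x$ lies in cell $u$, then
$$\langle\phi,g_h^\circ(x)\rangle^2\le P^{i+1}\sum_c\nu_{u,h}(c)\,\phi^\top M_c\phi, \tag{5}$$
where the expansion and the footprint are taken at the same time. By Cauchy–Schwarz and $\|\alpha\|^2\le P/m$,
$$\langle\phi,g_h^\circ(x)\rangle^2\le\frac Pm\sum_{s\in\sigma}\langle\phi,g_s^\circ\rangle^2,$$
where $g_s^\circ=g_s$ at level $h_0$. For $i=0$, the right side is at most $P\phi^\top M_u\phi$, which is (5). For $i\ge1$, apply (5) to each partner at the time of its entry, and use $m^{-1}\sum_{s\in\sigma}\nu_s\le\nu_{u,h}$.

At position $\ell$, inequality (5) and Lemmas 2 and 3 give
$$\langle\phi,g_h^\circ(x)\rangle^2\le P^{\ell+1}\Big(\frac{6\|\pi\|_1}{r}+3\ell Q\tau\Big)\rho_{j-1}^2\le\Big(\frac1{8Q}+\frac1{8Q}\Big)\rho_{j-1}^2.$$
Maximizing over $\phi$ and adding the bound on $g^\bullet$ establishes (4).

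Since $n\le T$, we have $\rho_J\le2^{-J}+4P^{\ell/2}n^{-1/2}\le5P^{\ell/2}n^{-1/2}$. The late phases multiply this by at most $Q^{-\ell/2}=K^{-1/2}$. Take $G=G_{J+\ell}$, whose dimension is at most $Pr\le K^{2/k}P^{\ell+5}$. ∎

**Corollary 5.** At every node, the pool has at most $2nH$ entries and $\ln\det(W/\lambda)\le H$.

*Proof.* At a non-leaf node, Lemma 4 shows that each pool vector satisfies
$$\operatorname{dist}(g_s,G)^2\le\frac{100P^\ell}{nK}\le\frac\lambda{4n}.$$
At a leaf, take $G$ to be the blocks of its at most $P$ members. Then $\dim G\le P^2$ and all the distances are zero.

Induction in (2) gives $\|g_h(x)\|\le P^h$. Thus every diagonal entry of $W/\lambda$, in any orthonormal basis, is at most $1+4TKP^{2L}\le e^{P^2}$.

Suppose the pool has $m'$ entries. Each multiplied $\det W$ by more than $1+1/n$. Hadamard's inequality, in a basis adapted to $G\oplus G^\perp$, gives
$$\frac{m'}{2n}\le\ln\det(W/\lambda)\le P^2\dim G+\sum_s\frac{\operatorname{dist}(g_s,G)^2}{\lambda}\le\frac H2+\frac{m'}{4n}.$$
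Both claims follow. ∎

To control the noise we use Theorem 1 of Abbasi-Yadkori et al. (2011). Let $X_s$ be predictable vectors, let $|\eta_s|\le6$ be martingale differences, and let $A_t=A_0+\sum_{s\le t}X_sX_s^\top$ with fixed $A_0\succ0$. With probability at least $1-\delta'$, for all $t$,
$$\Big\|\sum_{s\le t}X_s\eta_s\Big\|^2_{A_t^{-1}}\le36\Big(\ln\frac{\det A_t}{\det A_0}+2\ln\frac1{\delta'}\Big). \tag{6}$$
For arbitrary numbers $\zeta_s$, the relation $\sum_{s\le t}X_sX_s^\top\preceq A_t$ also gives
$$\Big\|\sum_{s\le t}X_s\zeta_s\Big\|^2_{A_t^{-1}}\le\sum_{s\le t}\zeta_s^2. \tag{7}$$

**Lemma 6.** With probability at least $1-\delta/T$, every answer has error at most $\Gamma/\sqrt n$, provided all earlier feeds had $|\zeta|\le n^{-1/2}$.

*Proof.* The tree has at most $4PK^{k+1}$ bags and pools. The destination, sign and regressor of every entry are determined before its observation. Apply (6) to each bag and pool with $\delta'=\delta/(4TPK^{k+1})$. The definition of $P$ ensures $36(p\ln(1+T)+2\ln(1/\delta'))\le P$. Together with Corollary 5, this gives, simultaneously for all snapshots and pools,
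$$\Big\|\sum_{s\in\sigma}z_s\eta_s\Big\|_{V_\sigma^{-1}}\le\sqrt P,\qquad\Big\|\sum_{\rm pool}g_s\eta_s\Big\|_{W^{-1}}\le7\sqrt H.$$

Every answer originates from Rule 3 at some node. Fix that node and that time. Define $\Theta\in\mathcal H$ to have block $\theta_u$ for each cell $u$, and block
$$\Theta_\sigma=V_\sigma^{-1/2}\Big(\theta_u-\sum_{s\in\sigma}z_s(\zeta_s+\eta_s)\Big)$$
for each snapshot $\sigma$, of a bag of cell $u$, that has occurred so far. Its other blocks are zero. By (7), $\|\Theta_\sigma\|\le1+\sqrt P+\sqrt{m/n}\le3\sqrt P$. Hence $\|\Theta\|^2\le K+9KLP^2\le KP^4$, and so $\lambda\|\Theta\|^2\le H$.

For a ready probe $x=(u,z)$, we have $z=V_\sigma^{-1}z+\sum_s\alpha_sz_s$. Substituting the observations gives the exact identity
$$\theta[x]=\sum_{s\in\sigma}\alpha_s\big(y_s+\theta[x'_s]\big)+\langle V_\sigma^{-1/2}z,\Theta_\sigma\rangle. \tag{8}$$
Let $e_h$ be the supremum of $|\theta[x]-\hat y_h(x)-\langle g_h(x),\Theta\rangle|$ over level-$h$ expansions up to this time. Comparing (8) with (2) shows that $e_h=0$ at level 0 and at all early levels. In other words, the noise of the early levels has become part of the parameter $\Theta$. At each of the $\ell(\ell+1)$ late levels,
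$$e_h\le\sqrt P\,e_{h-1}+3\sqrt{P/n}.$$
Thus the expansions used in Rule 3 have error at most $\bar e=P^{\ell(\ell+1)}/\sqrt n$.

Each pool entry therefore satisfies $\tilde y_s=\langle g_s,\Theta\rangle+\eta_s+\zeta'_s$ with $|\zeta'_s|\le3\bar e$. Using $\|g\|_{W^{-1}}\le n^{-1/2}$, inequality (7) and Corollary 5, the error of the answer is at most
$$2\bar e+\|g\|_{W^{-1}}\Big\|-\lambda\Theta+\sum_{\rm pool}g_s(\eta_s+\zeta'_s)\Big\|_{W^{-1}}\le2\bar e+\frac{8\sqrt H+3\bar e\sqrt{2nH}}{\sqrt n}.$$
This is at most $15\sqrt H\,\bar e=\Gamma/\sqrt n$. ∎

**Proposition 7.** The predictor of accuracy $\Delta$ has the following properties.

(a) It is fed at most $\Lambda^2K/\Delta^2$ times.

(b) With probability at least $1-\delta/T$, every answer has error at most $\Delta$, provided all earlier feeds had $|\zeta|\le\Delta/\Lambda$.

*Proof.* We have $\Gamma^2/\Delta^2\le n\le2\Gamma^2/\Delta^2\le\Lambda^2/\Delta^2$. If $n>T$, both claims are immediate. Otherwise (b) follows from Lemma 6.

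For (a), each node divides one unit of charge between the cells of each query fed to it.

- Under Rule 2, charge the cell that owns the bag. Each cell receives at most $Lm\le nH$ in this way.
- Under Rule 3, charge either cell. The total is at most $2nH$ by Corollary 5.
- Under Rule 1, average the divisions made by the children in $\mathcal O$, with weights proportional to $w(c)$. For either cell $u$ of the query, the weight of child $c$ is at most $\bar\nu_u(c)/\tau$, where $\bar\nu_u$ is the final footprint.

Let $B_q$ be the largest total charge to one cell at a node of depth $q$. Since $\|\bar\nu_u\|_1\le L\le P$,
$$B_q\le3nH+(P/\tau)B_{q+1},\qquad B_k\le2nH.$$
It follows that
$$B_0\le6nH(P/\tau)^k\le\frac{2700\,K^{6/k}P^{2k^4+k^3+4k^2+3k+16}}{\Delta^2}\le\frac{\Lambda^2}{\Delta^2}.$$
Summing over the $K$ cells proves (a). ∎

**Theorem 8.** Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 1 satisfies
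$$R(T)\le46\Lambda\sqrt{KT}+32\Lambda\omega T+16.$$
If $\omega=0$ and every nonzero gap is at least $\Delta_{\min}$, then on the same event $R(T)\le512\Lambda^2K/\Delta_{\min}+16$.

*Proof.* Write $f_i=f(b_{t,i})$. The observation in step 2 is
$$2\chi r_t=f_i-f_o+\chi\big(f_i+f_o+2v(t)+2\varepsilon_t\big).$$
The last term is conditionally centered and has absolute value at most 6. So (1) holds with $|\zeta|\le2\omega\le\Delta_s/\Lambda$. Since $S\le T$, all answers of all predictors are accurate with probability at least $1-\delta$.

On this event, at a completed stage $s$,
$$|\hat d_i+\theta[x_o]-f_i|\le\Delta_s+\omega\le2\Delta_s.$$
The filter therefore keeps every optimal arm, and all survivors have gap at most $8\Delta_s$. A round ending at stage $s$ has regret at most $16\Delta_s$, and there are at most $\Lambda^2K/\Delta_s^2$ such rounds. A round that completes all stages has regret at most $8\Delta_S\le16\Delta_*$. Thus for every $\Delta>0$,
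$$R(T)\le16\Delta_*T+\Delta T+\sum_{s:\,16\Delta_s\ge\Delta}\frac{16\Lambda^2K}{\Delta_s}\le16\Delta_*T+\Delta T+\frac{512\Lambda^2K}{\Delta}.$$
Taking $\Delta=\Lambda\sqrt{512K/T}$ gives the first bound. For the second, take $\Delta=\Delta_{\min}$. Rounds with regret below $\Delta_{\min}$ have regret zero, so the term $\Delta T$ disappears. ∎

To choose $k$, put $P_0=p\ln(eKT/\delta)$ and $k=\lceil(\ln K/\ln P_0)^{1/5}\rceil$. Then
$$\ln\Lambda=O\big((\ln K)^{4/5}(\ln P_0)^{1/5}+\ln P_0\big). \tag{9}$$

## 5 Applications and Lower Bounds

Let $\Sigma(\beta,D)$ be the class of functions on $[0,1]^D$ whose partial derivatives of order at most $j=\lceil\beta\rceil-1$ are bounded by 1, and whose derivatives of order $j$ are $(\beta-j)$-Hölder with constant 1. The learner knows $\beta$, and constants in results about this class depend on $\beta$ and $D$.

We use a lower bound of Auer et al. (2002, proof of Theorem 5.1). Suppose one of $K\ge2$ Bernoulli arms, chosen uniformly, has mean $1/2+\Delta$, and the others have mean $1/2$. If $\Delta\le\frac14\min\{1,\sqrt{K/T}\}$, every algorithm has expected regret $\Omega(\Delta T)$.

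**Corollary 9.** For every $\beta>0$ and $D\ge1$, the minimax expected regret over $f\in\Sigma(\beta,D)$ under Assumption 1 lies between $\Omega\big(T^{\frac{\beta+D}{2\beta+D}}\big)$ and
$$T^{\frac{\beta+D}{2\beta+D}}\exp\Big(O\big((\ln T)^{4/5}(\ln\ln T)^{1/5}\big)\Big).$$
The lower bound already holds with $v\equiv0$.

*Proof.* Let $M=\lceil T^{1/(2\beta+D)}\rceil$, and use the $K=M^D$ cubes of side $1/M$ as cells. In each cube, approximate $f$ by its Taylor polynomial at the center. This polynomial has a constant number $p$ of coefficients, and its error is $O(M^{-\beta})$. Take as features the centered monomials divided by $\sqrt p$, and divide rewards by $p$. Assumption 2 then holds for $f/p$ with $\omega=O(M^{-\beta})$. Apply Theorem 8 and (9) with $\delta=1/T$.

For the lower bound, always offer the $K$ centers. Let $f$ be $1/2$ plus a smooth bump of height $\Delta=cM^{-\beta}$ supported in one cube. For a small constant $c$, this function belongs to $\Sigma(\beta,D)$ and the Bernoulli lower bound applies. ∎

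The Matérn-$\nu$ space is norm-equivalent to the Sobolev space of order $\nu+D/2$, which embeds in every Hölder space of order below $\nu$. Corollary 9 therefore gives regret $T^{(\nu+D)/(2\nu+D)+o(1)}$ for confounded Matérn effects, for every $\nu>0$.

Next we consider the arm-specific model of Li et al. (2010). The simulations of Chowdhury et al. (2023) use features of this form.

**Corollary 10.** Suppose there are $N\ge2$ arms, the adversary offers any nonempty subset in each round, and arm $i$ has effect $\langle\theta_i,z_{t,i}\rangle$ with $\theta_i,z_{t,i}$ in the unit ball of $\mathbb R^p$. For every $\epsilon>0$, a polynomial-time algorithm satisfies, with probability at least $1-\delta$,
$$R(T)\le N^{1/2+\epsilon}\sqrt T\,\big(p\ln(eNT/\delta)\big)^{C_\epsilon}.$$
For $T\ge N$, every algorithm has worst-case expected regret $\Omega(\sqrt{NT})$.

*Proof.* Apply Theorem 8 with $K=N$, $\omega=0$ and $k=\lceil3/\epsilon\rceil$. The Bernoulli instance is a special case of this model. ∎

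Tolerance to bias also lets us handle preferences. Suppose the learner picks two offered arms $i,j$, possibly equal, and pays their average gap. It observes only a bit $Y$ with mean $1/(1+e^{-d})$, where $d=f(b_{t,i})-f(b_{t,j})$.

**Corollary 11.** The upper bound of Corollary 9 also holds under this feedback, with adaptively chosen arms.

*Proof.* We may assume $T$ is large. Put $y=4Y-2$, whose conditional mean is $2\tanh(d/2)=d+O(|d|^3)$. Run the algorithm of Corollary 9, comparing the deferred pair and feeding $y/p$. If no query is deferred, compare a survivor with itself. Replace $\omega$ by $2\omega$ in the definition of $S$.

If the arms entering stage $s$ have gaps at most $16\Delta_s$ for $f/p$, the link adds a bias $O(\Delta_s^3)$. This is at most $\Delta_s/(2\Lambda)$ for all $s\ge s_0$, where $\gamma:=\Delta_{s_0}\asymp\Lambda^{-1/2}$. We replace the stages before $s_0$ by the following filter.

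Partition $[0,1]^D$ into $\gamma^{-O(1)}$ coarse cubes on which $f$ varies by at most $\gamma$. Whenever two distinct coarse cubes contain offered arms and have been compared fewer than $n_0=\lceil C\gamma^{-2}\ln T\rceil$ times, spend the round comparing them. This uses $\Lambda^{O(1)}$ rounds in total.

The function $2\tanh(d/2)$ is 1-Lipschitz. By Azuma's inequality, with probability $1-1/T$, each completed average $\bar y$ is within $3\gamma$ of $2\tanh(d/2)$ for every pair of points in its two cubes. Discard an arm if an offered arm in another cube beats it with $\bar y>3\gamma$. Optimal arms survive. Since $2\tanh(d/2)\ge3d/4$ on $[0,2]$, every survivor has gap at most $8\gamma$.

By induction over rounds and stages, all feeds have total bias at most $\Delta_s/\Lambda$. The proof of Theorem 8 now applies from stage $s_0$ onward. ∎

Finally, the factor $\Lambda$ in Proposition 7 cannot be replaced by a polynomial in $p$ and logarithms. The proof adapts the girth argument for graph spanners (see Althöfer et al., 1993).

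**Proposition 12.** For large $K$, there is $p=O(\sqrt{\ln K})$ with the following property. Any deterministic predictor satisfying (a) and (b) with $\Delta=1/4$, $T=K^2$ and some factor $\Lambda$ has $\Lambda\ge\exp(\Omega(\sqrt{\ln K}))$.

*Proof.* Let $M=\lfloor e^{\sqrt{\ln K}}\rfloor$ and $g=\lfloor\sqrt{\ln K}\rfloor$. There is an $M$-regular graph of girth at least $g$ on at most $M^g\le K$ vertices (Erdős and Sachs, 1963). Disjoint copies give a graph on $[K]$ with at least $KM/4$ edges.

Random sign vectors provide $M$ unit vectors in dimension $p=O(\ln M)$ whose pairwise inner products have absolute value at most $1/2$. At each vertex $u$, assign these to the incident edges as $z_{e,u}$. For each edge $e=\{u,u'\}$, ask $((u,z_{e,u}),(u',z_{e,u'}))$ once, and feed $y=0$ if the predictor defers. By (a), either $\Lambda\ge\sqrt M/8$ or some edge $e_0=\{u_0,u_0'\}$ is answered.

In the second case, delete $e_0$ and let $j=\lfloor g/2\rfloor-1$. The ball of radius $j$ about $u_0$ induces a tree that does not contain $u_0'$. Set $\theta_{u_0}=z_{e_0,u_0}$. Along each tree edge $e$ from $u$ to $u'$, set $\theta_{u'}=\langle\theta_u,z_{e,u}\rangle z_{e,u'}$. Set all other parameters to zero.

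Norms shrink by a factor of at least two at each step. Tree edges have value zero, $e_0$ has absolute value 1, and all other edges have absolute value at most $2^{-j}$. The transcript is thus consistent with both this $\theta$ and $\theta=0$, with no noise and with biases at most $2^{-j}$. The answer cannot be within $1/4$ in both cases, so (b) forces $\Lambda>2^j/4$. ∎

This proposition limits the estimation of differences. It is not a lower bound on regret.

## 6 Conclusion

An adversarial baseline leaves the minimax exponent of every Hölder class unchanged, even with adaptively chosen arm sets of any size. It also leaves the exponent of the number of arms unchanged in arm-specific linear models of fixed dimension. One fair coin per round suffices for both results. The constants in LOBE are very large, so its role is to establish these rates, and we report no experiments. Whether the subpolynomial factor in the regret can be made logarithmic remains open.

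## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Althöfer, I., Das, G., Dobkin, D., Joseph, D., and Soares, J. (1993). On sparse spanners of weighted graphs. *Discrete Comput. Geom.*
- Arora, S., Barak, B., and Steurer, D. (2010). Subexponential algorithms for unique games and related problems. *FOCS*.
- Auer, P. (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR*.
- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Awerbuch, B. and Peleg, D. (1990). Sparse partitions. *FOCS*.
- Chowdhury, M., Ismayilzada, E., Sayem, K., and Kim, G.-S. (2023). GBOSE: Generalized bandit orthogonalized semiparametric estimation. arXiv:2301.08781.
- Erdős, P. and Sachs, H. (1963). Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle*.
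- Foster, D. and Rakhlin, A. (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.
- Greenewald, K., Tewari, A., Murphy, S., and Klasnja, P. (2017). Action centered contextual bandits. *NeurIPS*.
- Jin, T. (2026). Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
- Kayal, A., Vakili, S., Toni, L., Shiu, D., and Bernacchia, A. (2025). Bayesian optimization from human feedback: Near-optimal regret bounds. *ICML*.
- Kim, G.-S. and Paik, M. C. (2019). Contextual multi-armed bandit algorithm for semiparametric reward model. *ICML*.
- Kim, S.-J., Kim, G.-S., and Oh, M. (2025). Experimental design for semiparametric bandits. *COLT*.
- Kirschner, J. and Krause, A. (2021). Bias-robust Bayesian optimization via dueling bandits. *ICML*.
- Krishnamurthy, A., Wu, Z. S., and Syrgkanis, V. (2018). Semiparametric contextual bandits. *ICML*.
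- Lattimore, T., Szepesvári, C., and Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
- Li, L., Chu, W., Langford, J., and Schapire, R. (2010). A contextual-bandit approach to personalized news article recommendation. *WWW*.
- Li, L., Littman, M., and Walsh, T. (2008). Knows what it knows: A framework for self-aware learning. *ICML*.
- Liu, Y., Wang, Y., and Singh, A. (2021). Smooth bandit optimization: Generalization to Hölder space. *AISTATS*.
- Saha, A. and Gaillard, P. (2021). Dueling bandits with adversarial sleeping. *NeurIPS*.
- Slivkins, A. (2014). Contextual bandits with similarity information. *JMLR*.
- Zhang, Y.-J., Qiu, H., Scarlett, J., and Jamieson, K. (2026). Near-optimal regret in adversarial kernel bandits. arXiv:2605.26585.
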